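# Convergence of Secant Broyden Class-type methods with arbitrary matrix algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Quasi-Newton methods in which a Broyden update is applied to a simplified copy $\tilde B_k$ of the Hessian approximation $B_k$. Cipolla, Di Fiore and Zellini proved that their Secant version converges under a condition relating $\tilde B_ks_k$ to $B_ks_k$, which is enforced by building a special matrix algebra at each step. We prove convergence under a weaker hypothesis which, for the BFGS update, holds whenever $\tilde B_k$ is the projection of $B_k$ onto *any* algebra of matrices diagonalized by a unitary transform. In particular, the original Secant $\mathcal L$QN methods converge on convex functions. On uniformly convex functions with condition number $\kappa$, the rate is linear for a fixed algebra, while for arbitrary algebras the worst-case error after $N$ steps is $N^{-\Theta(1/\kappa)}$. For every positive Broyden parameter, the fixed-algebra method can fail on a strictly convex quadratic.

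## 1. Introduction

To minimize $f:\mathbb R^n\to\mathbb R$ without storing a dense matrix, Di Fiore, Fanelli, Lepore and Zellini [7] replaced $B_k$, before each BFGS update, by its projection $\tilde B_k=\mathcal L_{B_k}$ onto an algebra $\mathcal L$ of matrices diagonalized by a fast transform. The resulting $\mathcal L$QN methods have two versions. The Non Secant version takes its search direction from $\tilde B_k$, and is proved convergent in [7]. The Secant version takes it from $B_k$, and performs better in experiments [1, 4].

Convergent Secant methods were obtained in [5, 6] by changing the algebra at each step. The main theorem of Cipolla, Di Fiore and Zellini [6, Theorem 1] concerns convex functions (Assumption 1 below), Wolfe line searches and a Broyden parameter $\phi\in[0,1)$. It states that $\liminf\|\nabla f(x_k)\|=0$ if, for all $k$,

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\qquad \det\tilde B_k\ge\det B_k,\tag{I}$$

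$$\frac{\|B_ks_k\|^2}{(s_k^TB_ks_k)^2}\le\frac{\|\tilde B_ks_k\|^2}{(s_k^T\tilde B_ks_k)^2},\tag{II}$$

where $s_k=x_{k+1}-x_k$. Every projection satisfies (I), but not necessarily (II). The convergence of Secant methods satisfying only (I) is left undecided in [6, Section 3], and we know of no later solution. The recent complexity bounds for BFGS [8, 12] and the counterexample for DFP [9] concern the case $\tilde B_k=B_k$.

Our results are of two kinds. On the positive side, Theorem 1 contains [6, Theorem 1] and, for $\phi=0$, covers every sequence of algebras, with an explicit rate. Positive parameters are also allowed with arbitrary algebras, after a scalar safeguard (Corollary 1). For a fixed algebra and uniformly convex $f$, Theorem 2 gives a linear rate whose factor does not depend on $n$.

On the negative side, we show that these results are close to the limits of the scheme. Every constant $\phi>0$ can fail with a fixed algebra (Theorem 3). The exponent in the rate for arbitrary algebras has the right order in $\kappa$ (Theorem 4). Finally, if $\tilde B_k$ is not a projection, (I) is insufficient even for $\phi=0$ (Theorem 5).

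As in [6], the analysis rests on the trace and determinant technique of [2, 3, 10]. The new point is that a projection which greatly increases the curvature along $s_k$ increases the determinant by a comparable factor, and the two effects cancel in the update. Handling linearly growing matrices through the divergence of the harmonic series is familiar from trust region methods [11]. In the examples we prescribe the turning angles and deduce the step lengths, a device also used in [9].

## 2. Notation and preliminaries

We abbreviate "real symmetric positive definite" by pd. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\mathrm e=\exp(1)$. We put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $f_*=\inf f$.

### 2.1 Matrix algebras

For a unitary $U$, let $\mathcal L=\operatorname{sd}U$ be the set of matrices $X$ such that $U^HXU$ is diagonal. The element of $\mathcal L$ nearest to $B$ in the Frobenius norm is

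$$\mathcal L_B=U\operatorname{diag}(U^HBU)U^H,$$

where $\operatorname{diag}$ erases the off-diagonal entries. All our algebras are of this form and closed under complex conjugation, which is automatic for real $U$. Thus $\mathcal L_B$ is pd whenever $B$ is.

**Lemma 1.** *If $B$ is pd, then $\operatorname{tr}\mathcal L_B=\operatorname{tr}B$, $\det\mathcal L_B\ge\det B$, and*

$$\frac{s^T\mathcal L_Bs}{s^TBs}\le \mathrm e\,\frac{\det\mathcal L_B}{\det B}\qquad\text{for all }s\ne0.\tag{1}$$

*Proof.* The formula for $\mathcal L_B$ gives $\operatorname{tr}\mathcal L_B=\operatorname{tr}B$ and $\operatorname{tr}(\mathcal L_B^{-1}B)=n$. Let $0<\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $\mathcal L_B^{-1}B$. Since their sum is $n$,

$$\frac{\det B}{\det\mathcal L_B}=\prod_i\sigma_i\le\sigma_1\prod_{i\ge2}\mathrm e^{\sigma_i-1}=\sigma_1\mathrm e^{1-\sigma_1}\le\min\{1,\mathrm e\sigma_1\}.$$

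It remains to note that $\sigma_1\le s^TBs/s^T\mathcal L_Bs$. ∎

The first two assertions are in [6, Lemma 1]. The third is a form of the known fact that the least eigenvalue of a pd matrix with unit diagonal is at least its determinant divided by $\mathrm e$.

### 2.2 Broyden Class-type methods

For $B$ pd, $y^Ts>0$ and $\phi\ge0$, the Broyden update is the pd matrix

$$\Phi(B,s,y,\phi)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\phi\,(s^TBs)\,ww^T,\qquad w=\frac y{y^Ts}-\frac{Bs}{s^TBs}.$$

It maps $s$ to $y$, and $\phi=0$ gives BFGS. Fix $0<\alpha<1/2$ and $\alpha<\beta<1$.

**Algorithm 1 (Secant Broyden Class-type).** Given $x_0$ and $B_0$ pd, repeat for $k=0,1,\dots$ while $g_k\neq0$:

1. Set $s_k=-\lambda_kB_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$, where $\lambda_k>0$ satisfies the Wolfe conditions
$$f_{k+1}\le f_k+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k.$$
2. Set $y_k=g_{k+1}-g_k$, and choose $\tilde B_k$ pd and $\phi_k\ge0$.
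3. Set $B_{k+1}=\Phi(\tilde B_k,s_k,y_k,\phi_k)$.

A finite run ends at a stationary point, so we consider only infinite runs. We write

$$T_k=\operatorname{tr}B_k,\qquad q_k=\frac{\|\tilde B_ks_k\|^2}{s_k^T\tilde B_ks_k},\qquad r_k=\frac{s_k^T\tilde B_ks_k}{y_k^Ts_k}.$$

**Remark 1.** The standard trace and determinant relations (see [3] and [6, Remark 1]) read

$$T_{k+1}=\operatorname{tr}\tilde B_k+(1+\phi_kr_k)\frac{\|y_k\|^2}{y_k^Ts_k}-(1-\phi_k)q_k-2\phi_k\frac{y_k^T\tilde B_ks_k}{y_k^Ts_k},\tag{2}$$

$$\det B_{k+1}\ge\frac{\det\tilde B_k}{r_k},\quad\text{with equality if }\phi_k=0.\tag{3}$$

**Remark 2.** We measure progress by

$$b_k=\frac{(g_k^Ts_k)^2}{\|g_k\|^2\,y_k^Ts_k}=\frac{(s_k^TB_ks_k)^2}{\|B_ks_k\|^2\,y_k^Ts_k},\qquad S_N=\sum_{k=0}^{N-1}b_k.$$

The second Wolfe condition gives $y_k^Ts_k\ge(1-\beta)(-g_k^Ts_k)>0$. Combining it with the first, as in [8, Lemma 2.1], we get

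$$f_k-f_{k+1}\ge\eta\,b_k\|g_k\|^2,\qquad\eta:=\alpha(1-\beta).\tag{4}$$

### 2.3 Assumptions on the function $f$

Our basic assumption is that of [6].

**Assumption 1.** The set $D=\{x:f(x)\le f_0\}$ is convex. On $D$, the function $f$ is $C^2$, convex and bounded below, and $\|\nabla^2f\|\le M$.

If moreover $\nabla^2f\succeq\mu I$ on $D$ for some $\mu>0$, we call $f$ *uniformly convex* and put $\kappa=M/\mu$.

Write $y_k=\bar Gs_k$, where $\bar G$ is the mean Hessian on $[x_k,x_{k+1}]$. Since $\bar G^2\preceq M\bar G$,

$$\|y_k\|^2\le M\,y_k^Ts_k.\tag{5}$$

In the uniformly convex case we also have $y_k^Ts_k\ge\mu\|s_k\|^2$.

**Remark 3.** Lower bounds on $S_N$ give convergence rates. Summing (4) yields

$$\sum_{k\ge0}b_k\|g_k\|^2\le\frac{f_0-f_*}{\eta},\qquad\text{hence}\qquad\min_{k<N}\|g_k\|^2\le\frac{f_0-f_*}{\eta S_N}.\tag{6}$$

If $D$ has finite diameter $R$, then $f_k-f_*\le R\|g_k\|$. By (4), step $k$ then increases $1/(f_k-f_*)$ by at least $\eta b_k/R^2$, so

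$$f_N-f_*\le\frac{R^2}{\eta S_N}.\tag{7}$$

If $f$ is uniformly convex, then $\|g_k\|^2\ge2\mu(f_k-f_*)$, and (4) gives

$$f_N-f_*\le(f_0-f_*)\exp(-2\eta\mu S_N).\tag{8}$$

## 3. Weaker conditions for the convergence of Secant methods

Define

$$\omega_k=\frac{\|B_ks_k\|^2}{(s_k^TB_ks_k)^2}\cdot\frac{s_k^T\tilde B_ks_k}{\operatorname{tr}B_k}.$$

**Theorem 1.** *Let $f$ satisfy Assumption 1, and run Algorithm 1 with $\phi_k\in[0,1)$. Suppose that there are constants $K>0$ and $K'\ge0$ such that, for all $k$,*

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\tag{9}$$

$$\omega_k\le K\,\frac{\det\tilde B_k}{\det B_k},\tag{10}$$

$$\phi_k\omega_k\le K'(1-\phi_k).\tag{11}$$

*Then $S_N\to\infty$ and $\liminf_{k\to\infty}\|g_k\|=0$. If $\phi_k=0$ for all $k$, then*

$$S_N\ge\frac1{KM}\ln\Big(1+\frac{NM}{T_0}\Big)-\frac{C_0}K\qquad(N\ge1),\tag{12}$$

*where $C_0=\big(n\ln(T_0/n)-\ln\det B_0+n\big)/T_0+nM/T_0^2$.*

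The proof in [6] extracts information on the search directions from the negative term $-q_k$ in (2), and uses (II) to pass from $\tilde B_k$ to $B_k$. We use the trace only as an upper bound, through the identity

$$r_k=\omega_kb_kT_k,\tag{13}$$

which follows from the definitions. The next remark gives the bound we need.

**Remark 4.** By Cauchy–Schwarz and (5), the last term of (2) is at most

$$2\phi_k\sqrt{Mq_kr_k}\le(1-\phi_k)q_k+\frac{\phi_k^2}{1-\phi_k}Mr_k.$$

Therefore (2), (5), (9), (11) and (13) give

$$T_{k+1}\le T_k+M+\frac{\phi_k}{1-\phi_k}Mr_k\le(1+MK'b_k)T_k+M.$$

By induction,

$$T_k\le t_k\exp(MK'S_k),\qquad t_k:=T_0+kM.\tag{14}$$

*Proof of Theorem 1.* Suppose that $E:=\sup_k\exp(MK'S_k)$ is finite. By (14), $T_k\le Et_k$. The arithmetic-geometric mean inequality, applied to the eigenvalues of $B_k$, then shows that

$$P_k:=n\ln(Et_k/n)-\ln\det B_k\ge0.$$

From (3), (13) and (10),

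$$\frac{\det B_k}{\det B_{k+1}}\le\frac{\det B_k}{\det\tilde B_k}\,\omega_kb_kT_k\le KEb_kt_k.$$

Using $\ln z\le z-1$ twice, we obtain

$$P_{k+1}-P_k=n\ln\frac{t_{k+1}}{t_k}+\ln\frac{\det B_k}{\det B_{k+1}}\le\frac{nM}{t_k}+KEb_kt_k-1.$$

Divide by $t_k$. Since $P_{k+1}\ge0$ and $t_{k+1}>t_k$,

$$KEb_k\ge\frac1{t_k}-\frac{nM}{t_k^2}+\frac{P_{k+1}}{t_{k+1}}-\frac{P_k}{t_k}.$$

Comparison with integrals gives $\sum_{k<N}t_k^{-1}\ge M^{-1}\ln(1+NM/T_0)$ and $\sum_{k\ge0}t_k^{-2}\le T_0^{-2}+(MT_0)^{-1}$. Summing over $k<N$ therefore yields

$$KES_N\ge\frac1M\ln\Big(1+\frac{NM}{T_0}\Big)-\frac{P_0+n}{T_0}-\frac{nM}{T_0^2}.\tag{15}$$

If $S_N$ were bounded, $E$ would be finite, and (15) would be false for large $N$. Hence $S_N\to\infty$, and the first inequality in (6) forces $\liminf\|g_k\|=0$.

If all $\phi_k$ vanish, we may take $K'=0$. Then $E=1$, and (15) is (12). ∎

**Remark 5.** Theorem 1 contains [6, Theorem 1]. Indeed, (I) and (II) imply

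$$\omega_k\le \frac{q_k}{T_k}\le\frac{\operatorname{tr}\tilde B_k}{T_k}\le1\le\frac{\det\tilde B_k}{\det B_k},$$

so (9)–(11) hold with $K=1$ and $K'=\phi/(1-\phi)$.

Condition (II) fails for a projection whenever, for instance, $s_k$ is parallel to a column of $U$ without being an eigenvector of $B_k$. Condition (10) holds for all projections.

**Corollary 1.** *Let $f$ satisfy Assumption 1, and let $\tilde B_k=\mathcal L^{(k)}_{B_k}$, where the algebras $\mathcal L^{(k)}=\operatorname{sd}U_k$ are chosen in any way.*

1. *If $\phi_k=0$ for all $k$, then $\liminf\|g_k\|=0$, and (12) holds with $K=\mathrm e$. In particular $\min_{k<N}\|g_k\|^2=O(1/\ln N)$. If $D$ is bounded, then $f_N-f_*=O(1/\ln N)$. If $f$ is uniformly convex, then*
$$f_N-f_*=O\big(N^{-2\eta/(\mathrm e\kappa)}\big).\tag{16}$$
2. *More generally, $\liminf\|g_k\|=0$ if, for some $\bar\phi\in[0,1)$,*
$$0\le\phi_k\le\bar\phi\,\min\Big\{1,\frac{s_k^TB_ks_k}{s_k^T\tilde B_ks_k}\Big\}\quad\text{for all }k.\tag{17}$$

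*Proof.* Since $\|B_ks_k\|^2\le T_k\,s_k^TB_ks_k$, we have $\omega_k\le s_k^T\tilde B_ks_k/s_k^TB_ks_k$. Lemma 1 then gives (9), and (10) with $K=\mathrm e$. Under (17) we have $\phi_k\omega_k\le\bar\phi$ and $\phi_k\le\bar\phi$, so (11) holds with $K'=\bar\phi/(1-\bar\phi)$. Apply Theorem 1 and (6)–(8). ∎

The safeguard (17) needs no further matrix-vector product: $s_k^TB_ks_k=-\lambda_kg_k^Ts_k$, and $s_k^T\tilde B_ks_k$ already occurs in the update.

## 4. Linear convergence for a fixed algebra

The slow rate (16) allows for badly chosen algebras. It becomes linear under the condition

$$\|(B_k-\tilde B_k)s_k\|\le\|B_k-\tilde B_{k-1}\|_F\,\|s_k\|\qquad(k\ge1).\tag{18}$$

This holds **for every fixed algebra**: in that case $\tilde B_{k-1}\in\mathcal L$, so $\|B_k-\tilde B_k\|_F\le\|B_k-\tilde B_{k-1}\|_F$. For the same reason it holds if the algebra is changed only when the new one approximates $B_k$ at least as well as the old one. It also holds when $\tilde B_ks_k=B_ks_k$, as in the Householder construction of [6].

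We use the potential of Byrd and Nocedal [2],

$$\Psi(B)=\operatorname{tr}(B/M)-n-\ln\det(B/M)\ge0.$$

**Theorem 2.** *Let $f$ satisfy Assumption 1 and be uniformly convex. Let $\phi_k=0$ and $\tilde B_k=\mathcal L^{(k)}_{B_k}$, and assume (18). Then, for all $N\ge1$,*

$$f_N-f_*\le(f_0-f_*)\exp\Big(-\frac{\eta\,(N-N_0)}{2\mathrm e^3\kappa^2}\Big),\qquad N_0=2\Psi(B_0)+\frac{\|B_0\|}M.$$

*In particular, $N_0=1$ if $B_0=MI$.*

*Proof.* Put $\ell_k=\|B_ks_k\|/\|s_k\|$. The matrix $B_k-\tilde B_{k-1}$ is the difference of two rank one matrices, whose Frobenius norms are at most $M$ and $q_{k-1}$. Also $\|\tilde B_ks_k\|\le q_k\|s_k\|$ by Cauchy–Schwarz. Thus (18) gives

$$\ell_k\le q_k+q_{k-1}+M\quad(k\ge1),\qquad\ell_0\le\|B_0\|.$$

By (2), (5) and Lemma 1, $q_k\le T_k-T_{k+1}+M$. Hence

$$\sum_{k<N}\ell_k\le\|B_0\|+2(T_0-T_N)+3NM.\tag{19}$$

Next put $\rho_k=s_k^TB_ks_k/y_k^Ts_k$ and $\xi_k=2M\rho_k/\ell_k$. By (1) and (3), $\mathrm e\rho_k\ge\det B_k/\det B_{k+1}$. Since $\ln(2M/\ell_k)\ge1-\ell_k/(2M)$, it follows that

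$$\ln\xi_k\ge\ln\det B_k-\ln\det B_{k+1}-\frac{\ell_k}{2M}.$$

Summing and using (19),

$$2\sum_{k<N}\ln\xi_k\ge2\Psi(B_N)-2\Psi(B_0)-\frac{\|B_0\|}M-3N\ge-N_0-3N.$$

The inequality $z\ge1+\ln z$ at $z=\mathrm e^3\xi_k^2$ now gives $\mathrm e^3\sum_{k<N}\xi_k^2\ge N-N_0$. Finally,

$$b_k=\frac{\rho_k^2}{\ell_k^2}\cdot\frac{y_k^Ts_k}{\|s_k\|^2}\ge\frac{\mu\,\xi_k^2}{4M^2}.$$

So $S_N\ge\mu(N-N_0)/(4\mathrm e^3M^2)$, and (8) completes the proof. ∎

## 5. Sharpness on quadratic functions

In this section $f(x)=\frac12x^TAx$ with $A$ pd, so $f_*=0$. The Wolfe constants are arbitrary, and

$$\nu:=\min\{\beta,\,1-2\alpha,\,1/2\}.$$

All the steps we construct also satisfy the strong Wolfe condition $|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|$, by the following remark.

**Remark 6.** Let $g_k\ne0$, and let $u\neq0$ be such that $B_ku$ is parallel to $g_k$. Then any $x_{k+1}\in x_k+\mathbb Ru$ with $|u^Tg_{k+1}|\le\nu|u^Tg_k|$ is an admissible next iterate.

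Indeed, $d=-B_k^{-1}g_k$ is parallel to $u$, so $g_{k+1}^Td=\tau g_k^Td$ with $|\tau|\le\nu$. Then $\lambda_k=(1-\tau)(-g_k^Td)/d^TAd>0$ and $f_{k+1}-f_k=\frac{1+\tau}2g_k^Ts_k\le\alpha g_k^Ts_k$.

### 5.1 Runs with prescribed directions

Choose $u_0,v_0\in\mathbb R^2$ with $\det[u_0|v_0]=1$ and $u_0^Tv_0>0$, and set

$$A=(u_0u_0^T+v_0v_0^T)^{-1}.$$

Choose a positive nonincreasing sequence $\delta_k$ with

$$\delta_0\le\min\{1/2,\ \|u_0\|^2/u_0^Tv_0\}.\tag{20}$$

With $\theta_k=(-1)^k\delta_k$, define

$$u_{k+1}=\cos\theta_k\,u_k+\sin\theta_k\,v_k,\qquad v_{k+1}=-\sin\theta_k\,u_k+\cos\theta_k\,v_k.\tag{21}$$

Each pair $(u_k,v_k)$ is $A$-orthonormal and has determinant $1$. Hence, if $J$ is the rotation by $\pi/2$,

$$Av_k=Ju_k,\qquad Au_k=-Jv_k,\tag{22}$$

as one checks by taking scalar products with $u_k$ and $v_k$. The partial sums of $\sum\theta_k$ lie in $[0,\delta_0]$. Thus $(u_k,v_k)\to(u_0,v_0)$ as $\delta_0\to0$, uniformly in $k$.

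If $s_k$ is parallel to $u_k$, the secant equation reads $B_{k+1}u_k=Au_k$. Evaluating $v_k^TB_{k+1}v_k$ from the update then gives

$$B_{k+1}=A(u_ku_k^T+c_kv_kv_k^T)A,\tag{23}$$

$$c_k=v_k^T\tilde B_kv_k-(1-\phi_k)\frac{(u_k^T\tilde B_kv_k)^2}{u_k^T\tilde B_ku_k}=\phi_k\,v_k^T\tilde B_kv_k+(1-\phi_k)\frac{\det\tilde B_k}{u_k^T\tilde B_ku_k}.\tag{24}$$

These formulas do not involve the step lengths, so we can generate the matrices first and the iterates afterwards.

**Lemma 2.** *Fix algebras $\mathcal L^{(k)}$ and parameters $\phi_k\ge0$. Starting from $B_0=cI$, $c>0$, set $\tilde B_k=\mathcal L^{(k)}_{B_k}$ and define $B_{k+1}$ by (23)–(24). If*

$$c_k\delta_k^2\ge1/\nu\quad\text{for all }k,\tag{25}$$

*then these are the matrices of a run of Algorithm 1 for which*

$$f_N\ge\frac12\prod_{k<N}(1-\delta_k^2)^2\quad\text{for all }N.$$

*Proof.* We construct inductively iterates such that

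$$x_k=\gamma_kv_k+p_ku_k,\qquad\gamma_k>0,\qquad|p_k|\ge\gamma_k\delta_k,\qquad B_ku_k\parallel g_k.\tag{26}$$

Take $\gamma_0=1$ and $p_0=\|u_0\|^2/u_0^Tv_0$. Then $x_0=A^{-1}u_0/u_0^Tv_0$, so (26) holds for $k=0$ by (20).

Given (26), set

$$x_{k+1}=\gamma_k(v_k+h_ku_k),\qquad h_k=\frac1{c_k\tan\theta_k}.$$

By (25),

$$|u_k^Tg_{k+1}|=\gamma_k|h_k|\le\frac{\gamma_k}{c_k\delta_k}\le\nu\gamma_k\delta_k\le\nu|p_k|=\nu|u_k^Tg_k|.$$

By Remark 6 this step is admissible, and it produces the matrix (23). Moreover,

$$B_{k+1}u_{k+1}=A(\cos\theta_k\,u_k+c_k\sin\theta_k\,v_k)=\frac{c_k\sin\theta_k}{\gamma_k}\,g_{k+1}.$$

The coordinates of $x_{k+1}$ in the basis (21) are

$$\gamma_{k+1}=\gamma_k\cos\theta_k\,(1-1/c_k),\qquad p_{k+1}=\gamma_k(\sin\theta_k+h_k\cos\theta_k).$$

Since $1/c_k\le\delta_k^2/2$, we have $\gamma_{k+1}\ge\gamma_k(1-\delta_k^2/2)^2\ge\gamma_k(1-\delta_k^2)>0$. Since $h_k$ and $\sin\theta_k$ have the same sign,

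$$|p_{k+1}|\ge\gamma_k\sin\delta_k\ge\gamma_{k+1}\tan\delta_k\ge\gamma_{k+1}\delta_{k+1}.$$

This proves (26) for $k+1$. The conclusion follows from $f_N\ge\gamma_N^2/2$. ∎

Since $\tilde B_0=cI$, the number $c_0$ is proportional to $c$ and can be given any positive value. Dividing $f$ and all the matrices by $c$ leaves the iterates unchanged, so the run can afterwards be normalized to $B_0=I$.

### 5.2 Failure for every positive Broyden parameter

**Theorem 3.** *Let $n\ge2$ and $\phi>0$, and let $\mathcal L=\operatorname{sd}U$ for any real orthogonal $U$. There are a strictly convex quadratic $f$ and a run of Algorithm 1, with $B_0=I$, $\tilde B_k=\mathcal L_{B_k}$ and $\phi_k=\phi$, such that $\inf_k\|g_k\|>0$.*

*Proof.* After an orthogonal change of variables, $\mathcal L$ is the algebra of diagonal matrices. It suffices to treat $n=2$: for larger $n$, append identity blocks to $A$ and $B_0$, and zeros to $x_0$.

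Let $\phi'=\min\{\phi,1\}$ and $a=2/\sqrt{\phi'}$, and take

$$u_0=(1,1)^T,\qquad v_0=(a,a+1)^T,\qquad\delta_k=2^{-k}\delta_0.$$

Choose $\delta_0$ so small that (20) holds and, for all $k$, $\|v_k\|^2\ge2a^2$ and both entries of $u_k$ have square at least $1/2$.

By (22) and (23), $B_{k+1}\succeq c_k(Ju_k)(Ju_k)^T$. So its diagonal entries are at least $c_k/2$, that is, $\tilde B_{k+1}\succeq\frac12c_kI$. Use the first expression in (24) if $\phi\ge1$, and the second if $\phi<1$. In both cases,

$$c_{k+1}\ge\phi'\,v_{k+1}^T\tilde B_{k+1}v_{k+1}\ge\phi'a^2c_k=4c_k.$$

Thus (25) holds if $c_0=1/(\nu\delta_0^2)$. Since $\sum\delta_k^2<\infty$, Lemma 2 gives $\inf f_k>0$, and hence $\inf\|g_k\|>0$. ∎

Together with Corollary 1, this shows that, for each real orthogonal $U$, the Secant method with algebra $\operatorname{sd}U$ and constant $\phi\ge0$ converges for all admissible functions and Wolfe steps **if and only if $\phi=0$**. It also shows that (11) cannot be removed from Theorem 1.

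### 5.3 The rate for arbitrary algebras

**Theorem 4.** *Let $C=2(2+12/\nu)^2$. There are strictly convex quadratics on $\mathbb R^2$, with arbitrarily large condition number $\kappa$, having the following property. For suitable Householder matrices $U_k$, Algorithm 1 with $B_0=I$, $\phi_k=0$, $\mathcal L^{(k)}=\operatorname{sd}U_k$ and $\tilde B_k=\mathcal L^{(k)}_{B_k}$ has a run with*

$$\inf_{N\ge1}N^{C/\kappa}(f_N-f_*)>0.$$

*Proof.* Let $0<\varepsilon\le1$ and $a=\sqrt{12/\nu}$. Take

$$u_0=(\varepsilon,0)^T,\qquad v_0=(a/\varepsilon,1/\varepsilon)^T,\qquad\delta_k^2=\frac{\varepsilon^4}{k+m},$$

and put $\Gamma=a^2/(6\varepsilon^2)$. Choose $m\ge2$ so large that (20) holds and, for all $k$,

$$\|u_k\|^2\le2\varepsilon^2,\qquad\|u_k\|^2\|u_{k+1}\|^2\ge\frac{\varepsilon^4}2,\qquad\frac{(u_{k+1}^Tv_k)^2}{\|u_{k+1}\|^2}\ge3\Gamma.$$

This is possible because, as $m\to\infty$, the three left sides tend uniformly to $\varepsilon^2$, $\varepsilon^4$ and $6\Gamma$.

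Let $U_k=[u_k|-Ju_k]/\|u_k\|$, which is a reflection. The eigenvalue of $\tilde B_k$ along $Ju_k$ is

$$\Lambda_k=\frac{(Ju_k)^TB_kJu_k}{\|u_k\|^2},$$

and (24) gives $c_k=\Lambda_k/\|u_k\|^2$. By (22), (23) and $\det[u_k|u_{k+1}]=\sin\theta_k$,

$$\Lambda_{k+1}=\Lambda_k\Big(1-\frac{\sin^2\theta_k}{\|u_k\|^2\|u_{k+1}\|^2}\Big)+\frac{(u_{k+1}^Tv_k)^2}{\|u_{k+1}\|^2}\ge\Lambda_k\Big(1-\frac2{k+m}\Big)+3\Gamma.$$

Starting from $\Lambda_0=c=\Gamma m$, induction gives $\Lambda_k\ge\Gamma(k+m)$. Hence $c_k\delta_k^2\ge\Gamma\varepsilon^2/2=1/\nu$. By Lemma 2, for some $c'>0$,

$$f_N\ge\frac12\prod_{k<N}\Big(1-\frac{\varepsilon^4}{k+m}\Big)^2\ge c'N^{-2\varepsilon^4}\qquad(N\ge1).$$

Finally, $\det A=1$, so $\kappa=\|A^{-1}\|^2$. From $\|v_0\|^2\le\|A^{-1}\|\le\|u_0\|^2+\|v_0\|^2$ we get

$$\varepsilon^{-4}\le\kappa\le(2+a^2)^2\varepsilon^{-4}.$$

Thus $2\varepsilon^4\le C/\kappa$, and $\kappa\to\infty$ as $\varepsilon\to0$. ∎

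So the exponent in (16) is optimal up to a factor depending only on $\alpha$ and $\beta$, and (18) cannot be removed from Theorem 2. By (8), these runs have $S_N=O(\ln N)$, so the logarithmic growth in (12) is also optimal.

### 5.4 The trace and determinant conditions alone

One may ask whether Corollary 1 really needs (1), or whether (I) suffices when $\phi=0$. The next result, proved in the Appendix, shows that (I) does not suffice.

**Theorem 5.** *There are a strictly convex quadratic on $\mathbb R^3$ and a run of Algorithm 1 with $\phi_k=0$ such that (I) holds and $\|g_k\|\ge1$ for all $k$.*

## 6. Conclusions and future work

With the BFGS update, Secant $\mathcal L$QN methods need no adaptation of the algebra in order to converge. With a positive Broyden parameter some additional control is necessary, and the scalar rule (17) is enough.

Our negative results use steps permitted by the strong Wolfe conditions, and do not assert that a particular line search routine selects those steps. For a fixed algebra, two questions remain open. The first is whether $\kappa^2$ can be replaced by $\kappa$ in Theorem 2. The second is whether the $O(1/N)$ rate of full BFGS on convex functions with bounded level sets [8] still holds.

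## Appendix: proof of Theorem 5

Let $Q=16/\nu^2$ and $a=6(Q+2)$. Let $A$ be diagonal with entries $1,a,1$, and let $\mathbf e_i$ denote the coordinate vectors.

Start from $\gamma_{-1}=1/2$ and $\vartheta_{-1}=\pi/4$. For $k\ge-1$, define $\theta_k\in(0,\pi/2)$, $\gamma_{k+1}$ and $\vartheta_{k+1}$ by

$$\cot\theta_k=\nu\gamma_k^2,\qquad\gamma_{k+1}=-\nu\gamma_k(1-\gamma_k^2)\sin\theta_k,\qquad\vartheta_{k+1}=\vartheta_k+\theta_k.$$

If $0<|\gamma_k|\le1/2$, then $\cot\theta_k\le1/8$ and $(1-\gamma_k^2)\sin\theta_k\ge1/2$. By induction,

$$0<\tfrac\nu2|\gamma_k|\le|\gamma_{k+1}|\le\tfrac12|\gamma_k|.\tag{27}$$

Consequently $\sum_k(\pi/2-\theta_k)\le\nu\sum_k\gamma_k^2\le1/6<\pi/12$. Each $\vartheta_k$ is therefore within $\pi/12$ of an odd multiple of $\pi/4$, and

$$\cos^2\vartheta_k\ge1/4,\qquad\sin^2\vartheta_k\ge1/4.\tag{28}$$

The vectors

$$u_k=(\cos\vartheta_k,\ a^{-1/2}\sin\vartheta_k,\ 0)^T,\qquad v_k=(-\sin\vartheta_k,\ a^{-1/2}\cos\vartheta_k,\ 0)^T$$

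satisfy (21), and together with $\mathbf e_3$ they form an $A$-orthonormal basis. The matrix

$$F_k=A\big[(\mathbf e_3+\gamma_kv_k)(\mathbf e_3+\gamma_kv_k)^T+\mathbf e_3\mathbf e_3^T\big]A$$

is positive semidefinite, with kernel $\mathbb Ru_k$. Define

$$x_{k+1}=\mathbf e_3+\gamma_k(v_k+\nu u_k),\qquad B_{k+1}=F_k+Au_ku_k^TA\qquad(k\ge-1),$$

$$\tilde B_k=F_k+Q\,\mathbf e_1\mathbf e_1^T\qquad(k\ge0).$$

Both matrices are pd, the second because $\mathbf e_1^Tu_k\ne0$. Also $\|g_k\|\ge\mathbf e_3^Tg_k=1$. It remains to check the steps, the updates and (I).

*The steps.* For $k\ge-1$, relation (21) and the choice of $\theta_k$ give

$$B_{k+1}u_{k+1}=A\big[\cos\theta_k\,u_k+\gamma_k\sin\theta_k(\mathbf e_3+\gamma_kv_k)\big]=\gamma_k\sin\theta_k\,g_{k+1}.$$

Next, $v_{k+1}^Tg_{k+1}=\gamma_k(\cos\theta_k-\nu\sin\theta_k)=\gamma_{k+1}$, so $x_{k+2}-x_{k+1}$ is parallel to $u_{k+1}$. Finally,

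$$|u_{k+1}^Tg_{k+2}|=\nu|\gamma_{k+1}|\le\nu|\gamma_k|(\sin\theta_k+\nu\cos\theta_k)=\nu|u_{k+1}^Tg_{k+1}|.$$

By Remark 6, every step is admissible.

*The updates.* For $k\ge0$ we have $\tilde B_ku_k=Q\cos\vartheta_k\,\mathbf e_1$. The BFGS update therefore subtracts exactly $Q\mathbf e_1\mathbf e_1^T$ from $\tilde B_k$ and adds $Au_ku_k^TA$. The result is $B_{k+1}$.

*Condition (I).* In the basis $u_k,v_k,\mathbf e_3$, the quadratic form of $B_{k+1}$ has matrix $1\oplus\begin{pmatrix}\gamma_k^2&\gamma_k\\ \gamma_k&2\end{pmatrix}$. Hence $\det B_{k+1}=a\gamma_k^2$. By (3), (27) and (28), for $k\ge0$,

$$\det\tilde B_k=Q\cos^2\vartheta_k\cdot a\gamma_k^2\ge\frac{Q\nu^2}{16}\,a\gamma_{k-1}^2=\det B_k.$$

For $k\ge0$ we also have $\gamma_k^2\le1/16$ and $\|Av_k\|^2\le a$. Therefore, by (28),

$$\operatorname{tr}\tilde B_k=Q+2+\gamma_k^2\|Av_k\|^2\le\frac a6+\frac a{16}<\frac a4\le\|Au_{k-1}\|^2\le\operatorname{tr}B_k.\qquad∎$$
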